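\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sn}{\mathbb S_n}
\newcommand{\Ex}{\mathbf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{On the optimal gap in Lewis' conjugacy formula for subspaces of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lewis' formula states that conjugation commutes with the singular value map of matrices. Chr\'etien and Wei proposed to extend it to subspaces of tensors, in particular to symmetric tensors. We determine how far such an extension can go for real tensors of order $D\ge3$ and side $n$. For the sum of the nuclear norms of the matricizations, the smallest multiplicative gap in the formula over all $m$-dimensional subspaces is $1+\sqrt{m/n^{D-1}}$, up to constants depending only on $D$. We find the optimal order in the same sense for every norm of the spectrum which is invariant under permutations of the modes and signed permutations within each mode. On the space of symmetric tensors, such a norm satisfies the formula only if it restricts to a multiple of the Frobenius norm.
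\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Convex functions of the singular values are the standard penalties in low rank estimation. For matrices, their subdifferentials are known from the work of Watson \cite{Wat} and Lewis \cite{Lew}. Lewis derives them from the identity $(f\circ\sigma)^*=f^*\circ\sigma$. His argument has since been carried over to many other structures; see \cite{BBC} for a recent general framework.

A tensor of order $D$ has $D$ vectors of singular values, one for each mode. Chr\'etien and Wei \cite{CW} restricted this spectrum to a subspace $\E$ of tensors. They showed that Lewis' description of the subdifferential remains valid whenever
\begin{equation}\label{conj}
(f\circ\sigma_\E)^*=f^*\circ\sigma_\E\qquad\text{on }\E .
\end{equation}
They stated \eqref{conj} for the space $\Sn$ of symmetric tensors, and gave a pointwise version at orthogonally decomposable (\emph{odeco}) tensors. The statement for $\Sn$ turns out to be incorrect (Section \ref{symm}). One may then hope that another choice of $\E$ works, or that \eqref{conj} survives up to a constant factor.

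This paper measures exactly, up to constants depending on $D$, how much can be saved. For a norm $f$, let $\Gamma_f(\E)\ge1$ be the largest factor by which \eqref{conj} overestimates the dual norm on $\E$. For the nuclear norm of \cite{CW} and $D\ge3$, we prove that
\begin{equation}\label{intro}
\min_{\dim\E=m}\Gamma_f(\E)\ \asymp_D\ 1+\sqrt{m/n^{D-1}} .
\end{equation}
Thus a subspace with bounded gap has at most a fraction $O(1/n)$ of the full dimension, whatever its structure. For $D=2$, in contrast, the whole space has gap $1$. Theorem \ref{main} gives the optimal order for every norm $f$ with the symmetries listed in Section \ref{norms}. It also shows that one subspace attains this order for all these norms at once.

Some earlier work is close to this question. Tomioka and Suzuki \cite{TS} expressed the dual of a Schatten-type norm on the whole tensor space as an infimum over decompositions. This makes a failure of \eqref{conj} on that space unsurprising, but gives no bound for arbitrary subspaces. Random subspaces whose elements have nearly flat spectra are well known \cite{HLW,ASW}, and our upper bound is a variant of that Dvoretzky-type construction. Our main contribution is the lower bound, for which we know no precedent. It does not follow from the fact that large subspaces contain elements with uneven spectra, since this is also true of matrices. The classical averaging argument for projections gives only a bound of order $m/n^{D-1/2}$ in \eqref{intro}, which is void for $m\le n^{D-1/2}$. To reach the correct order we play two modes against each other, using the monogamy of entanglement in the operator form of Lin, Kim and Hsieh \cite{LKH} and the noncommutative little Grothendieck theorem \cite{Pis,Haa}.

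Section \ref{basics} expresses the gap as the norm of a projection. Section \ref{further} proves an inequality involving two matricizations. Section \ref{gap} contains the main theorem. Section \ref{schatten} treats Schatten norms, symmetric tensors and odeco tensors.

\subsection{Notations}

\subsubsection{Convex functions}
All spaces are real and Euclidean unless stated otherwise. Conjugates, dual norms and subdifferentials of a function on $\E$ are taken in $\E$. The dual of a norm $N$ is denoted by $N^\circ$. Thus $N^*$ is the indicator function of the unit ball of $N^\circ$, and for $x\neq0$,
\[
\partial N(x)=\{y:\ N^\circ(y)=1,\ \langle x,y\rangle=N(x)\}.
\]
The letters $c,c_0,c_1,c_2$ denote positive absolute constants, and $\asymp_D$ means equality up to positive factors depending only on $D$. Expectation is written $\Ex$.

\subsubsection{Tensors}
Throughout, $D\ge3$, $n\ge2$ and $\HH=(\R^n)^{\otimes D}$. We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm of a tensor or an operator. The mode-$d$ matricization of $X\in\HH$ is the $n\times n^{D-1}$ matrix $X_{(d)}$. The tensor whose mode-$d$ matricization is $uQ^t$ is denoted by $u\otimes_dQ$.

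An element $x$ of a tensor product with a factor $A$ can be viewed as a matrix with rows indexed by $A$. Its nuclear and operator norms are denoted by $\|x\|_{1,A}$ and $\|x\|_{\infty,A}$. On $\HH$ we write $\|X\|_{1,d}$ and $\|X\|_{\infty,d}$. For an operator $\rho$ on such a product, $\rho_A$ is its partial trace over all factors other than $A$.

\section{Basics on norms of the spectrum}\label{basics}

\subsection{Admissible norms}\label{norms}
Let $\sigma^{(d)}(X)\in\R^n$ list the singular values of $X_{(d)}$ in nonincreasing order. As in \cite{CW}, the spectrum is
\[
\sigma(X)=D^{-1/2}\big(\sigma^{(1)}(X),\dots,\sigma^{(D)}(X)\big),
\]
and $\sigma_\E$ is its restriction to $\E$. Von Neumann's inequality gives $\langle X,Y\rangle\le\langle\sigma^{(d)}(X),\sigma^{(d)}(Y)\rangle$. Equality holds exactly when $X_{(d)}$ and $Y_{(d)}$ have a simultaneous ordered singular value decomposition \cite{Lew}.

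We call a norm $f$ on $(\R^n)^D$ \emph{admissible} if it is invariant under permutations of the $D$ blocks and under signed permutations inside each block. Then $f^\circ$ is admissible and $N=f\circ\sigma$ is a norm on $\HH$. Put
\[
g(s)=f\big(D^{-1/2}(s,\dots,s)\big),\qquad \|X\|_{g,d}=g(\sigma^{(d)}(X)).
\]
Averaging over permutations of the blocks shows that the norm associated in this way with $f^\circ$ is $g^\circ$. By the matrix theory, $\|\cdot\|_{g,d}$ and $\|\cdot\|_{g^\circ,d}$ are dual norms on $\HH$. Setting a block to zero does not increase $f$. Together with the triangle inequality, this gives
\begin{equation}\label{equiv}
D^{-1}\max_d\|X\|_{g,d}\le N(X)\le D\max_d\|X\|_{g,d}.
\end{equation}

Let $e=n^{-1/2}(1,\dots,1)$. Our bounds depend on $f$ through the two numbers
\[
\alpha=\max_{|s|=1}\frac{g(s)}{g(e)},\qquad \alpha^\circ=\max_{|s|=1}\frac{g^\circ(s)}{g^\circ(e)}.
\]
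Averaging over permutations gives $g(e)g^\circ(e)=1$. If $f$ is scaled so that $g(e)=1$, then
\begin{equation}\label{gauge}
n^{-1/2}\|s\|_1\le g(s)\le\min\big(\sqrt n\,\|s\|_\infty,\ \alpha|s|\big),\qquad \min_{|s|=1}g(s)=1/\alpha^\circ .
\end{equation}

\subsection{The conjugacy gap}
Let $\E\ne\{0\}$ be a subspace of $\HH$, let $P$ be the orthogonal projection onto $\E$, and let $N_\E=f\circ\sigma_\E$. Define
\[
\Gamma_f(\E)=\max_{0\neq Y\in\E}\frac{f^\circ(\sigma(Y))}{N_\E^\circ(Y)},
\qquad
K_g(\E)=\max_{1\le a,b\le D}\ \max_{0\ne W\in\HH}\frac{\|PW\|_{g,b}}{\|W\|_{g,a}} .
\]
Neither quantity changes when $f$ is rescaled. Since $P$ is self-adjoint, $K_g(\E)=K_{g^\circ}(\E)$.

\begin{prop}\label{basic}
Let $f$ be admissible.
\begin{enumerate}
\item[(i)] $\Gamma_f(\E)\ge1$, with equality if and only if \eqref{conj} holds.
\item[(ii)] $\Gamma_f(\E)$ is the maximum of $f^\circ(\sigma(Y))$ over all $Y\in\partial N_\E(X)$ with $0\ne X\in\E$.
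\item[(iii)] $D^{-2}K_g(\E)\le\Gamma_f(\E)\le D^2K_g(\E)$.
\end{enumerate}
\end{prop}

\begin{proof}
Von Neumann's inequality gives $N_\E^\circ\le f^\circ\circ\sigma$ on $\E$, and \eqref{conj} says that these two norms have the same unit ball. This proves (i). The subgradients in (ii) form the unit sphere of $N^\circ_\E$, which proves (ii). Since $\langle Y,W\rangle=\langle Y,PW\rangle$ for $Y\in\E$, exchanging two maxima gives
\begin{equation}\label{exchange}
\max\{\|Y\|_{g^\circ,a}:\ Y\in\E,\ N_\E^\circ(Y)\le1\}=\max\{N(PW):\ \|W\|_{g,a}\le1\}.
\end{equation}
Now (iii) follows from \eqref{equiv}, applied to $f$ and to $f^\circ$.
\end{proof}

Lewis' condition $\sigma(Y)\in\partial f(\sigma(X))$ forces $f^\circ(\sigma(Y))=1$ when $X\ne0$. By (ii), the gap therefore also measures how far true subgradients can be from satisfying that condition.

\section{Further results on matricizations}\label{further}

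The aim of this section is Proposition \ref{two}. It finds a product vector whose image under a given operator has a large nuclear norm in one of two prescribed modes.

\subsection{A consequence of the little Grothendieck theorem}
We use the following theorem of Pisier \cite{Pis}, with the constant of Haagerup \cite[Appendix]{Haa}. If $T$ is a bounded linear map from a $C^*$-algebra to a complex Hilbert space, then there are states $\varphi_1,\varphi_2$ such that $\|Tx\|^2\le\|T\|^2(\varphi_1(xx^*)+\varphi_2(x^*x))$ for all $x$.

\begin{lemm}\label{groth}
Let $S:V\to A\otimes A'$ be linear, with $\|Sv\|_{1,A}\le\Lambda|v|$ for all $v$. View $S$ as an element of $A\otimes A'\otimes V$. Then, for every $W$ in that space,
\[
\langle S,W\rangle\le\sqrt2\,\Lambda\Big(\sqrt{\dim V}\,\|W\|_{\infty,A}+\sqrt{\dim A}\,\|W\|_F\Big).
\]
\end{lemm}

\begin{proof}
By duality, $|S^tx|\le\Lambda\|x\|_{\infty,A}$. Regard $A\otimes A'$ as a corner of an algebra of square complex matrices. If $z'$ denotes that corner of $z$, the map $z\mapsto S^t(\operatorname{Re}z')+iS^t(\operatorname{Im}z')$ has norm at most $\sqrt2\Lambda$. Apply the theorem to it. Compress the two density matrices to $A$ and $A'$, and take the square roots of their real parts. We obtain real positive semidefinite matrices $\phi,\psi$ with $\|\phi\|_F,\|\psi\|_F\le1$ and
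\[
|S^tx|^2\le2\Lambda^2\big(\|\phi x\|_F^2+\|x\psi\|_F^2\big),\qquad x\in A\otimes A'.
\]
So $S^t$ factors through $x\mapsto(\phi x,x\psi)$. Transposing, we get
\[
S=(\phi\otimes I)S_1+(I\otimes\psi)S_2,
\]
where $S_1,S_2:V\to A\otimes A'$ have Euclidean operator norm at most $\sqrt2\Lambda$. The lemma follows from the two estimates
\begin{align*}
\|(\phi\otimes I)S_1\|_{1,A}&\le\|\phi\|_F\|S_1\|_F\le\sqrt2\Lambda\sqrt{\dim V},\\
\|(I\otimes\psi)S_2\|_F&\le\sqrt2\Lambda\,\|I\otimes\psi\|_F\le\sqrt2\Lambda\sqrt{\dim A}.\qedhere
\end{align*}
\end{proof}

\subsection{A monogamy inequality}
The next lemma is a version for projections of \cite[Lemma 1]{LKH}. We include a direct proof. Operators are extended by the identity on the factors where they do not act.

\begin{lemm}\label{mono}
Let $\Pi$ and $\Pi'$ be orthogonal projections on $U\otimes A$ and $U\otimes B$. Then, in operator norm on $U\otimes A\otimes B$, we have $\|\Pi\,\Pi'\|^2\le\|\Pi_A\|\,\|\Pi'_B\|$.
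\end{lemm}

\begin{proof}
In an orthonormal basis of $U$, write $\Pi=(a_{ij})$ and $\Pi'=(b_{ij})$ as block matrices. The $a_{ij}$ act on $A$ and the $b_{ij}$ act on $B$, so they commute. Since $\Pi,\Pi'$ are orthogonal projections, $\sum_{i,j}a_{ij}^ta_{ij}=\Pi_A$ and $\sum_{j,l}b_{jl}b_{jl}^t=\Pi'_B$. For unit vectors $x=(x_i)$ and $y=(y_l)$,
\[
\langle x,\Pi\Pi'y\rangle=\sum_{i,j,l}\langle b_{jl}^tx_i,a_{ij}y_l\rangle
\le\Big(\sum_{i,j,l}|b_{jl}^tx_i|^2\Big)^{1/2}\Big(\sum_{i,j,l}|a_{ij}y_l|^2\Big)^{1/2}
\le\|\Pi'_B\|^{1/2}\|\Pi_A\|^{1/2}.\qedhere
\]
\end{proof}

\subsection{An inequality for two modes}

\begin{prop}\label{two}
Let $Z:U\otimes V\to A\otimes B\otimes C$ be a nonzero linear map, where $\dim U=k$, $\dim V=q$ and $\dim A,\dim B\le n$. Assume that $(ZZ^t)_A\preceq\mu I$ and $(ZZ^t)_B\preceq\mu I$. Put
\[
\Lambda=\max_{|u|=|v|=1}\ \max\big(\|Z(u\otimes v)\|_{1,A},\ \|Z(u\otimes v)\|_{1,B}\big).
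\]
Then
\[
\|Z\|_F^2\le8\Lambda\Big(\sqrt{10\mu kq}+\sqrt{2nk}\,\|Z\|_F\Big).
\]
\end{prop}

\begin{proof}
Put $M=\|Z\|_F^2$. View $Z$ as a vector $z\in U\otimes A\otimes B\otimes C\otimes V$, and let $\rho=zz^t$. Then $\rho_A=(ZZ^t)_A$ and $\rho_B=(ZZ^t)_B$.

\emph{Step 1: choice of the mode.} Let $\Pi$ and $\Pi'$ be the spectral projections of $\rho_{U\otimes A}$ and $\rho_{U\otimes B}$ for the eigenvalues larger than $2\mu$. From $2\mu\Pi\preceq\rho_{U\otimes A}$ we get $\Pi_A\preceq I/2$, and likewise $\Pi'_B\preceq I/2$. By Lemma \ref{mono}, $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|\le3/2$. Hence
\[
|(I-\Pi)z|^2+|(I-\Pi')z|^2\ge M/2 .
\]
Exchanging $A$ and $B$ if necessary, we may assume that $w=(I-\Pi)z$ satisfies
\[
M':=|w|^2=\langle z,w\rangle\ge M/4 .
\]
The operator $\omega=(ww^t)_{U\otimes A}=(I-\Pi)\rho_{U\otimes A}$ has trace $M'$ and satisfies $0\preceq\omega\preceq2\mu I$. Moreover $\omega\preceq\rho_{U\otimes A}$, so $\omega_A\preceq\mu I$.

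\emph{Step 2: a test matrix.} We use a fourth moment estimate followed by a truncation, as in \cite{HM}. Write $z=\sum_ie_i\otimes Z_i$ and $w=\sum_ie_i\otimes W_i$ in an orthonormal basis of $U$. Regard $Z_i,W_i$ as matrices with rows indexed by $A$. The blocks of $\omega$ are then $\omega_{ij}=W_iW_j^t$. Let $u$ be a standard Gaussian vector in $U$, and set $Z_u=\sum u_iZ_i$ and $W_u=\sum u_iW_i$. Then
\[
\Ex\|Z_u\|_F^2=M,\qquad \Ex\|W_u\|_F^2=\Ex\langle Z_u,W_u\rangle=M'.
\]
By Wick's formula,
\[
\Ex\tr\big[(W_uW_u^t)^2\big]=\tr(\omega_A^2)+\sum_{i,j}\big(\tr(\omega_{ij}\omega_{ij}^t)+\tr(\omega_{ij}^2)\big)\le\tr(\omega_A^2)+2\tr(\omega^2)\le5\mu M'.
\]
Let $\tau=\sqrt{5\mu}$, and obtain $\widetilde W_u$ from $W_u$ by replacing each singular value $s$ with $\min(s,\tau)$. Since $(s-\tau)_+\le s^2/(4\tau)$, we have $\Ex\|W_u-\widetilde W_u\|_F^2\le M'/16$. Therefore
\[
\Ex\langle Z_u,\widetilde W_u\rangle\ge M'-\tfrac14\sqrt{MM'}\ge M'/2\ge M/8 .
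\]

\emph{Step 3: conclusion.} For each $u$, Lemma \ref{groth} applies to $v\mapsto Z(u\otimes v)$ with constant $\Lambda|u|$. It gives
\[
\langle Z_u,\widetilde W_u\rangle\le\sqrt2\,\Lambda|u|\big(\sqrt q\,\tau+\sqrt n\,\|W_u\|_F\big).
\]
Take expectations, using $\Ex|u|\le\sqrt k$ and $\Ex\big(|u|\,\|W_u\|_F\big)\le\sqrt{kM}$, and compare with Step 2.
\end{proof}

\section{The conjugacy gap of a subspace}\label{gap}

\subsection{The main theorem}

\begin{theo}\label{main}
Let $D\ge3$, $n\ge2$, $1\le m\le n^D$ and $\delta=m/n^D$.
\begin{enumerate}
\item[(i)] For every $m$-dimensional subspace $\E\subset\HH$ and every admissible norm $f$,
\[
\Gamma_f(\E)\ge cD^{-2}\,(1+\alpha\sqrt\delta)(1+\alpha^\circ\sqrt\delta).
\]
\item[(ii)] There is an $m$-dimensional subspace $\E\subset\HH$ such that, for every admissible norm $f$,
\[
\Gamma_f(\E)\le C_D\,(1+\alpha\sqrt\delta)(1+\alpha^\circ\sqrt\delta),
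\]
where $C_D$ depends only on $D$. This subspace contains all diagonal tensors if $m\ge n$, and it is contained in $\Sn$ if $m\le\dim\Sn$.
\end{enumerate}
\end{theo}

\subsection{Product tensors with a large projection}
Proposition \ref{two} is effective only when the partial traces have no large eigenvalues, which need not hold for $P$. We first pass to a compression of maximal density, in the spirit of the Erd\H os--Simonovits regularization of graphs \cite{ES}.

\begin{prop}\label{key}
Let $P$ be an orthogonal projection on $\HH$ of rank $Ln^{D-1}$, where $L\ge1$. There are modes $a,b$, an integer $j\ge1$, and orthonormal families $u_1,\dots,u_j\in\R^n$ and $Q_1,\dots,Q_j\in\R^{n^{D-1}}$ such that
\[
\|P(u_i\otimes_aQ_i)\|_{1,b}^2\ge c_1L\max(1,L/j),\qquad i=1,\dots,j.
\]
\end{prop}

\begin{proof}
\emph{Step 1: a compression of maximal density.} For nonzero subspaces $F_1,F_2,F_3\subset\R^n$ of dimensions $k_1,k_2,k_3$, let $P_F$ be the orthogonal projection onto
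\[
F=F_1\otimes F_2\otimes F_3\otimes(\R^n)^{\otimes(D-3)}.
\]
Regard $T=P_FPP_F$ as an operator on $F$, and put $M=\|T\|_F^2$ and $\kappa=(k_1k_2k_3)^{1/3}$. By compactness, we can choose the subspaces so that $M/\kappa$ is maximal. Relabel the three modes so that $k_1\le k_2\le k_3$.

Comparison with $F=\HH$ gives $M/\kappa\ge Ln^{D-2}$. Since $0\preceq T\preceq I$, we also have $M\le\kappa^3n^{D-3}\le\kappa^2n^{D-2}$. Thus
\begin{equation}\label{dense}
M\ge L\kappa n^{D-2}\ge k_1^2,\qquad \kappa\ge\max(k_1,L).
\end{equation}

Let $\eta=8^{-6}$. We claim that every orthogonal projection $\Theta$ on one factor $F_d$, of rank at most $\eta k_d$, satisfies
\begin{equation}\label{small}
\|\Theta T\|_F^2=\|T\Theta\|_F^2\le M/8 .
\end{equation}
Indeed, maximality gives $\|\Theta T\Theta\|_F^2\le\eta^{1/3}M=M/64$. As $T\succeq0$,
\[
\|\Theta T\|_F^2=\langle T^{1/2}\Theta T^{1/2},T\rangle\le\|T^{1/2}\Theta T^{1/2}\|_F\|T\|_F=\|\Theta T\Theta\|_F\|T\|_F\le M/8 .
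\]

For $d=2,3$, let $\Theta_d$ be the spectral projection of $(T^2)_{F_d}$ for the eigenvalues larger than $M/(\eta k_d)$. Since $(T^2)_{F_d}$ has trace $M$, the rank of $\Theta_d$ is at most $\eta k_d$. Put $R=(I-\Theta_2)(I-\Theta_3)$. Compressing a positive operator on a factor which is traced out can only decrease its partial trace. Hence
\begin{equation}\label{marg}
(RT^2R)_{F_d}\preceq(I-\Theta_d)(T^2)_{F_d}(I-\Theta_d)\preceq\mu I\quad(d=2,3),\qquad \mu=\frac M{\eta k_2}.
\end{equation}

\emph{Step 2: adding one pair.} Write $F=F_1\otimes V$. Suppose that orthonormal families $u_1,\dots,u_i\in F_1$ and $Q_1,\dots,Q_i\in V$ have been chosen, with $0\le i\le\eta k_1$. Let $\Theta_1$ and $\Theta'$ be the orthogonal projections onto their spans, and set
\[
R'=(I-\Theta_1)\otimes(I-\Theta'),\qquad Z=RTR'.
\]
As an operator on $F$, the projection $\Theta'$ has rank $ik_1\le\eta M$ by \eqref{dense}. So $\|T\Theta'\|_F^2\le M/8$. With \eqref{small}, this gives
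\[
M\ge\|Z\|_F^2\ge M-\|\Theta_2T\|_F^2-\|\Theta_3T\|_F^2-\|T\Theta_1\|_F^2-\|T\Theta'\|_F^2\ge M/2 .
\]
Since $ZZ^t\preceq RT^2R$, inequality \eqref{marg} allows us to apply Proposition \ref{two} with $U=F_1$, $A=F_2$ and $B=F_3$. Here
\[
\mu kq=\eta^{-1}Mk_1k_3n^{D-3}\le\eta^{-1}Mk_1n^{D-2},\qquad nk\le k_1n^{D-2}.
\]
We obtain $M/2\le8\Lambda(\sqrt{10/\eta}+\sqrt2)\sqrt{Mk_1n^{D-2}}$. By \eqref{dense},
\begin{equation}\label{large}
\Lambda^2\ge\frac{c_0M}{k_1n^{D-2}}\ge\frac{c_0L\kappa}{k_1}\ge c_0L\max(1,L/k_1).
\end{equation}

Let $u,v$ be unit vectors attaining $\Lambda$. The vectors $(I-\Theta_1)u$ and $(I-\Theta')v$ are nonzero and have norm at most $1$. Normalize them to get $u_{i+1}$ and $Q_{i+1}$. Then
\[
Z(u_{i+1}\otimes Q_{i+1})=RP_FP(u_{i+1}\otimes Q_{i+1}).
\]
The operator $RP_F$ is a tensor product of $D$ orthogonal projections, so it does not increase any norm $\|\cdot\|_{1,b}$. Thus $\|P(u_{i+1}\otimes_1Q_{i+1})\|_{1,b}\ge\Lambda$ for some $b\in\{2,3\}$.

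\emph{Step 3: counting.} Iterating Step 2 produces more than $\eta k_1$ pairs. At least half of them have the same $b$. Keep these, and let $j\ge\eta k_1/2$ be their number. The result follows from \eqref{large}, with $c_1=c_0\eta/2$.
\end{proof}

\subsection{Proving the lower bound}
We shall use the fact that the trace class has cotype $2$ \cite{TJ}. That is, for matrices $x_i$ of any common size and independent uniform signs $\varepsilon_i$, the nuclear norm satisfies $\Ex\|\sum\varepsilon_ix_i\|_1\ge c_2(\sum\|x_i\|_1^2)^{1/2}$.

\begin{proof}[Proof of Theorem \ref{main}(i)]
Scale $f$ so that $g(e)=1$, and put $K=K_g(\E)$. By Proposition \ref{basic}(iii), it suffices to bound $K$ below by an absolute multiple of each of
\[
1,\qquad\delta\alpha\alpha^\circ,\qquad\alpha^\circ\sqrt\delta,\qquad\alpha\sqrt\delta .
\]
Clearly $K\ge1$. Since $K_g=K_{g^\circ}$, the fourth bound follows from the third. Choose nonnegative nonincreasing unit vectors $s,t$ with $g(s)=\alpha$ and $g(t)=1/\alpha^\circ$.

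\emph{The second bound.} Average $O^tPO$ over all $O=O_1\otimes\dots\otimes O_D$, where the $O_d$ are signed permutation matrices. The signs cancel the off-diagonal entries and the permutations equalize the diagonal ones, so the average is $\delta I$. Each $O$ preserves the spectrum. Hence $\delta\|W\|_{g,2}\le K\|W\|_{g,1}$ for all $W$. Take
\[
W=\sum_{i,l}t_is_l\ e_i\otimes e_l\otimes e_{i+l}\otimes e_1^{\otimes(D-3)},
\]
with $i+l$ read modulo $n$. The rows of $W_{(1)}$ have disjoint supports, and so do those of $W_{(2)}$. Thus $\sigma^{(1)}(W)=t$ and $\sigma^{(2)}(W)=s$, which gives $K\ge\delta\alpha\alpha^\circ$.

\emph{The third bound.} As $K\ge1$, we may assume that $\alpha^\circ\sqrt\delta\ge2$. Put $L=n\delta$. By \eqref{gauge},
\[
1\le\|t\|_1\le\sqrt n/\alpha^\circ\le\sqrt L/2 .
\]
In particular $L\ge4$. Since $t_i\le\|t\|_1/i$, we have $\sum_{i>L}t_i^2\le\|t\|_1^2/L\le1/4$. Take $a,b,j,u_i,Q_i$ from Proposition \ref{key}. As $t$ is nonincreasing, $\sum_{i\le j}t_i^2\ge\frac34\min(1,j/L)$. Consequently,
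\[
\sum_{i\le j}t_i^2\,\|P(u_i\otimes_aQ_i)\|_{1,b}^2\ge\tfrac34c_1L .
\]
By the cotype inequality, there are signs such that $W=\sum_{i\le j}\varepsilon_it_i\,u_i\otimes_aQ_i$ satisfies $\|PW\|_{1,b}\ge c\sqrt L$. Then \eqref{gauge} gives $\|PW\|_{g,b}\ge c\sqrt\delta$. On the other hand, $\sigma^{(a)}(W)=(t_1,\dots,t_j,0,\dots,0)$, so $\|W\|_{g,a}\le1/\alpha^\circ$. Hence $K\ge c\,\alpha^\circ\sqrt\delta$.
\end{proof}

\subsection{Proving the upper bound}
We use the Chevet--Gordon inequality \cite{Gor}. Let $G:\R^r\to\mathbb F$ be a standard Gaussian map and $\gamma$ a standard Gaussian vector in $\mathbb F$. For every norm $\nu\le\beta|\cdot|$ on $\mathbb F$,
\begin{equation}\label{chevet}
\Ex\max_{|x|=1}\nu(Gx)\le\Ex\,\nu(\gamma)+\beta\sqrt r .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Again we scale every $f$ so that $g(e)=1$. Let $\mathbb D$ be the span of the tensors $e_i^{\otimes D}$ with $i\le\min(m,n)$. The entries $W_{i\dots i}$ lie in distinct rows and columns of each $W_{(a)}$, so von Neumann's inequality gives $K_g(\mathbb D)=1$. If $m\le n$, take $\E=\mathbb D$.

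Assume that $m>n$. Let $\mathbb F$ be the orthogonal complement of $\mathbb D$ in $\Sn$ if $m\le\dim\Sn$, and in $\HH$ otherwise. Put $r=m-n$ and $h=\dim\mathbb F$. Then $r\le h$ and $h\ge(n^D-n)/D!\ge n^D/(2D!)$. Let $\nu_d$ be the norm on $\HH$ with unit ball
\[
\{Y'+Y'':\ \|Y'\|_{\infty,d}\le n^{-1/2},\ \|Y''\|_F\le\sqrt\delta\}.
\]
It is bounded by $\sqrt n\|\cdot\|_{\infty,d}$ and by $\delta^{-1/2}\|\cdot\|_F$. By Jensen's inequality, $\Ex\,\nu_d(\gamma)$ can only increase if $\gamma$ is replaced by a standard Gaussian vector in $\HH$. A standard Gaussian $n\times n^{D-1}$ matrix has expected operator norm at most $\sqrt n+n^{(D-1)/2}$. So \eqref{chevet} yields
\[
\Ex\max_{|x|=1}\nu_d(Gx)\le\sqrt n\big(\sqrt n+n^{(D-1)/2}\big)+\sqrt{m/\delta}\le3n^{D/2}.
\]

In the polar decomposition $G=O(G^tG)^{1/2}$ the two factors are independent, and $\Ex(G^tG)^{1/2}=\theta I$ for some $\theta$. We have $\Ex\tr G^tG=hr$ and $\Ex\tr[(G^tG)^2]=hr(h+r+1)\le3h^2r$. H\"older's inequality gives $(hr)^3\le(r\theta)^2\cdot3h^2r$, that is, $\theta\ge\sqrt{h/3}$. By Jensen's inequality conditionally on $O$,
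\[
\Ex\sum_{d=1}^D\max_{|x|=1}\nu_d(Ox)\le3Dn^{D/2}/\theta\le3D\sqrt{6D!}=:B_D.
\]
Hence there is an $r$-dimensional subspace $\E_0\subset\mathbb F$ on which $\nu_d\le B_D\|\cdot\|_F$ for all $d$. It does not depend on $f$. By \eqref{gauge}, every $Y\in\E_0$ satisfies
\[
\|Y\|_{g,d}\le B_D(1+\alpha\sqrt\delta)\|Y\|_F,\qquad\|Y\|_{g^\circ,d}\le B_D(1+\alpha^\circ\sqrt\delta)\|Y\|_F .
\]
If $Y$ is the projection of $W$ onto $\E_0$, then $\|Y\|_F^2=\langle Y,W\rangle\le\|Y\|_{g^\circ,a}\|W\|_{g,a}$. These three inequalities give
\[
K_g(\E_0)\le B_D^2(1+\alpha\sqrt\delta)(1+\alpha^\circ\sqrt\delta).
\]
The subspace $\E=\mathbb D\oplus\E_0$ has $K_g(\E)\le1+K_g(\E_0)$, and Proposition \ref{basic}(iii) concludes the proof.
\end{proof}

\section{Schatten norms, symmetric tensors and odeco tensors}\label{schatten}

\subsection{The Schatten norms}
For $1\le p,q\le\infty$, the Schatten-$(p,q)$ norm is a positive multiple of the $\ell_q$ norm of $(\|\sigma^{(d)}(X)\|_p)_{d\le D}$. The nuclear norm is $\|X\|_*=D^{-1}\sum_d\|X\|_{1,d}$. For these norms $g$ is a multiple of $\|\cdot\|_p$, so $\{\alpha,\alpha^\circ\}=\{1,n^{|1/p-1/2|}\}$. Theorem \ref{main} then gives the following statement, which contains \eqref{intro}.

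\begin{coro}
For $D\ge3$ and every Schatten-$(p,q)$ norm,
\[
\min_{\dim\E=m}\Gamma_f(\E)\ \asymp_D\ 1+n^{|1/p-1/2|}\sqrt{m/n^D}.
\]
In particular, \eqref{conj} implies $\dim\E\le C'_Dn^{D-|2/p-1|}$, where $C_D'$ depends only on $D$.
\end{coro}

\subsection{The symmetric case}\label{symm}
The projection $P$ onto $\Sn$ averages over permutations of the modes, so it does not increase $N$. The dual norm of a symmetric tensor is therefore the same in $\Sn$ as in $\HH$.

Theorem \ref{main} shows that \eqref{conj} fails on $\Sn$ for the nuclear norm when $n$ is large. In fact it already fails for $n=2$ and $D=3$. Let
\[
X=e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1 .
\]
Each $X_{(d)}$ has two orthogonal rows, of norms $\sqrt2$ and $1$. The matrix nuclear norm is differentiable there, and its gradient is obtained by normalizing the rows. Hence $\partial\|\cdot\|_*(X)=\{\frac{1+\sqrt2}3X\}$. This subgradient has singular values $(2+\sqrt2)/3>1$ and $(1+\sqrt2)/3<1$. This contradicts Theorem 4.2, Corollary 4.3 and Theorem 5.2(1) of \cite{CW}. The proof given there needs a tensor with a prescribed spectrum which achieves equality with $X$ in von Neumann's inequality, and such a tensor need not exist.

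\begin{prop}
Let $D\ge3$ and $n\ge2$.
\begin{enumerate}
\item[(i)] An admissible norm $f$ satisfies \eqref{conj} on $\Sn$ if and only if $g$ is a multiple of the Euclidean norm.
\item[(ii)] For the nuclear norm, with $\theta_D=\sqrt{\lfloor D^2/4\rfloor}/D$,
\[
\theta_D\sqrt{n-1}+\lfloor D/2\rfloor/D\ \le\ \Gamma_f(\Sn)\ \le\ \theta_D\sqrt{n-1}+1 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
On $\Sn$ we have $N=\|\cdot\|_{g,1}$ and $f^\circ\circ\sigma=\|\cdot\|_{g^\circ,1}$.

(i) Sufficiency is then clear. Assume \eqref{conj} and fix $s_1>\dots>s_n>0$. Define a symmetric tensor $J$ as follows. For $i<j$, its entries are $s_i$ at the permutations of $(i,j,\dots,j)$ and $-s_j$ at the permutations of $(j,i,\dots,i)$. All other entries vanish. For $X=\diag(s)+\epsilon J$, the first order terms cancel and
\[
X_{(1)}X_{(1)}^t=\diag(s_i^2)+O(\epsilon^2).
\]
Take $\epsilon\ne0$ small. After an orthogonal change of basis $I+O(\epsilon^2)$, applied in all modes, the rows of $X_{(1)}$ are orthogonal with norms $s_1'>\dots>s_n'>0$. Moreover, $X_{ij\dots j}\neq0$ for all $i\ne j$.

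By \eqref{conj}, there is $Y\in\Sn$ such that $t=\sigma^{(1)}(Y)$ satisfies $g(t)=1$ and $\langle X,Y\rangle=g^\circ(s')\ge\langle s',t\rangle$. Equality thus holds in von Neumann's inequality, and
\[
Y_{i_1\dots i_D}=(t_{i_1}/s'_{i_1})X_{i_1\dots i_D}.
\]
The symmetry of $X$ and $Y$ forces all the ratios $t_i/s_i'$ to be equal. So $t=s'/g(s')$ and $g(s')g^\circ(s')=|s'|^2$. By continuity and the symmetries of $g$, this identity holds on all of $\R^n$.

For unit vectors $x,y$ we now get $g(x)/g(y)=g(x)g^\circ(y)\ge\langle x,y\rangle$. Cut an arc of length $\vartheta$ from $x$ to $y$ into $k$ equal parts. For large $k$ this gives $g(x)/g(y)\ge\cos^k(\vartheta/k)$, which tends to $1$. Hence $g$ is constant on the sphere.

(ii) By \eqref{exchange} and orthogonal invariance, $\Gamma_f(\Sn)$ is the maximum of $\|X\|_*$ over $X=P(e_1\otimes Q)$ with $\|Q\|_F=1$. Split $X=\sum_kX_k$ and $e_1\otimes Q=\sum_ke_1\otimes Q_k$ according to the number $k$ of indices equal to $1$. By symmetry, the first row of $(X_k)_{(1)}$ carries a fraction $k/D$ of $\|X_k\|_F^2$. Thus
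\[
\|X_k\|_F^2=\langle X_k,e_1\otimes Q_k\rangle\le\sqrt{k/D}\,\|X_k\|_F\|Q_k\|_F .
\]
The last $n-1$ rows of $X_{(1)}$ therefore have total squared norm at most $\sum_k\frac kD(1-\frac kD)\|Q_k\|_F^2\le\theta_D^2$. The first row has norm at most $1$. The upper bound follows, since the nuclear norm is at most the sum of the row norms.

For the lower bound let $k=\lfloor D/2\rfloor$. Consider the index tuples made of $k$ ones and $D-k$ copies of a single $i\in\{2,\dots,n\}$. Let $X$ be a unit tensor which is constant on these tuples and zero elsewhere. Since $D-k\ge2$, the rows of $X_{(1)}$ have disjoint supports. Hence $\|X\|_*=\sqrt{k/D}+\sqrt{(n-1)(1-k/D)}$. If $Q$ is the normalized first row of $X_{(1)}$, then $P(e_1\otimes Q)=\sqrt{k/D}\,X$, which gives the claim.
\end{proof}

\subsection{The odeco case}
For admissible norms, the pointwise formula of \cite{CW} at odeco tensors is valid, and we can say exactly how far it extends. Call $X$ \emph{blockwise flat} if, after an orthogonal change of basis in each mode, it is block diagonal with cubic blocks, and each block has a single singular value common to all its modes. Odeco tensors are the case of blocks of size one. The second half of the next proof follows the analysis of the equality case in \cite{CW2}.

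\begin{prop}
If $X$ is blockwise flat, then $N_\HH^\circ(X)=f^\circ(\sigma(X))$ for every admissible $f$. Conversely, if this equality holds for one Schatten-$(p,p)$ norm with $1<p<\infty$ and $p\ne2$, then $X$ is blockwise flat.
\end{prop}

\begin{proof}
Let $X$ be blockwise flat, with singular values $s$ in every mode. Choose $t\ge0$ with $g(t)\le1$ and $\langle s,t\rangle=g^\circ(s)$. By the symmetries of $g$, we may take $t$ constant on each block and zero on the null blocks. Rescaling the blocks of $X$ gives a tensor $Y$ with singular values $t$ in every mode. Then $N(Y)\le1$ and $\langle X,Y\rangle=g^\circ(s)=f^\circ(\sigma(X))$.

Conversely, let $X\ne0$, and let $Y$ attain $N_\HH^\circ(X)$. Equality holds in H\"older's inequality, and in von Neumann's inequality for each mode. Hence $\sigma_i^{(d)}(Y)=\lambda\,\sigma_i^{(d)}(X)^{1/(p-1)}$ for some $\lambda>0$. Choose bases in which the $i$th row of each $X_{(d)}$ has norm $\sigma_i^{(d)}(X)$ and the rows are orthogonal. Whenever $X_{i_1\dots i_D}\ne0$,
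\[
Y_{i_1\dots i_D}=\lambda\,\sigma_{i_d}^{(d)}(X)^{(2-p)/(p-1)}X_{i_1\dots i_D},\qquad d=1,\dots,D.
\]
So $\sigma^{(1)}_{i_1}(X)=\dots=\sigma^{(D)}_{i_D}(X)$ on the support of $X$. Grouping the indices by singular value makes $X$ block diagonal. A block with singular value $\tau>0$ and side $k_d$ in mode $d$ has squared norm $k_d\tau^2$, so it is cubic. The remaining null block is then cubic as well.
\end{proof}

\section{Conclusion and perspectives}
For real cubic tensors of order $D\ge3$ and every admissible norm, we determined the smallest gap in Lewis' formula on a subspace of given dimension, up to constants depending on $D$. For the nuclear norm, a bounded gap is possible up to dimension of order $n^{D-1}$ and no further. We have not determined the largest dimension in which the formula holds exactly, which may be of smaller order. The best dependence of the constants on $D$ and the case of unequal sides also remain open.

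\end{document}
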